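\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}

\newcommand{\HK}{\mathcal H_K}
\newcommand{\Ncl}{\mathcal N}
\newcommand{\Mcl}{\mathcal M}
\newcommand{\E}{\mathbf E}
\newcommand{\bigo}{\mathcal O}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem*{xmpl}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[Almost everywhere convergence of Nystr\"om subsampling]
{How often may a Nystr\"om subsample be redrawn?
Almost everywhere convergence at low smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Mean square error bounds for Nystr\"om subsampling do not depend on
whether the subsample is kept, enlarged or drawn anew as data arrive.
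We show that in the misspecified case this choice can decide whether
the predictions converge. If the subsample is renewed only when the
sample size doubles, or is only enlarged, then logarithmic source
conditions give almost sure convergence at almost every point, for
every bounded kernel. If a subsample of the same size is drawn anew at
each step, then the predictions can be unbounded on a set of positive
measure, even for noiseless data and a continuous target that obeys a
H\"older source condition. For effective dimensions of power type we
find the exact boundary between convergence and divergence, in terms
of the smoothness, the subsample size and the number of renewals. The
main tool is a maximal inequality over the sample size.
\end{abstract}

\maketitle

\section{Introduction}

In least squares learning one observes independent pairs
$(x_1,y_1),(x_2,y_2),\dots$ with an unknown distribution $\rho$ on
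$X\times\mathbb R$. From the first $n$ pairs one builds an estimator
$f_n$ of the regression function $f_\rho(x)=\E(y\mid x)$. Its quality
is usually measured by $\norm{f_n-f_\rho}_\rho$, the norm in
$L_2(X,\rho_X)$, where $\rho_X$ is the distribution of the inputs. A
user who follows the prediction at one input, while the estimator is
being retrained, needs another property: with probability one,
\begin{equation}\label{eq:ae}
 f_n(x)\to f_\rho(x)\qquad\text{for $\rho_X$-almost every }x .
\end{equation}
For local averaging estimators this is a classical subject, see
\cite{Devroye} and \cite[Ch.~25]{GKKW}.

We study \eqref{eq:ae} for kernel ridge regression (KRR) in a
reproducing kernel Hilbert space $\HK$, combined with Nystr\"om
subsampling \cite{Smola,Williams}. Here the estimator is sought in the
span of the kernel sections at a small random subset of the inputs.
Learning rates for $f_\rho\in\HK$ were obtained by Rudi, Camoriano and
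Rosasco \cite{Rudi}. Lu, Math\'e and Pereverzyev~Jr.\ \cite{LMP}
treated the misspecified case under general source conditions. They
observed that one regularization parameter and one subsample size
serve the whole range of low smoothness, and they asked when the
resulting cost is subquadratic. Their analysis has been extended to
covariate shift in \cite{MSS}.

Sharper rates, and rates in stronger norms, have since been proved for
KRR in \cite{FS,ZLLL}, and for Nystr\"om subsampling in
\cite{LinCevher,WangWang}. These control point values when the
stronger norm dominates the supremum norm. For a source function
$t^r$ this requires $2r$ to exceed the embedding exponent of $\HK$.
For a general bounded kernel that exponent is $1$, so the whole
misspecified range is left out. Pointwise risk bounds for KRR with
particular kernels and classical H\"older targets are given in
\cite{HouLi}. We know of no earlier result on \eqref{eq:ae} for
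Nystr\"om subsampling below the embedding threshold.

Property \eqref{eq:ae} concerns the whole sequence of estimators. It
therefore raises a question that does not arise for the mean square
error: how should the subsample at time $n+1$ be related to the one at
time $n$? Suppose that the effective dimension grows like
$\lambda^{-s}$, and take the parameter and the subsample size of
\cite{LMP}. We prove that \eqref{eq:ae} holds under the following
source conditions.
\begin{center}
\begin{tabular}{ll}
treatment of the subsample & source function\\ \hline
renewed when $n$ doubles & $1/\log\log(1/t)$\\
only enlarged & $1/\log(1/t)$\\
drawn anew for every $n$ & $t^{s/2}$
\end{tabular}
\end{center}
The exponent $s/2$ cannot be lowered. Thus the most direct
implementation, which calls the plain Nystr\"om method afresh on each
enlarged data set, can diverge where KRR converges. One remedy is to
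redraw less often, and another is to take polynomially larger
subsamples. Theorem~\ref{th:phase} gives the exact trade-off between
the two.

Section~\ref{sec:setting} describes the estimator and the assumptions.
The results are stated in Section~\ref{sec:results} and proved in
Section~\ref{sec:proofs}.

\section{KRR with a sequence of Nystr\"om subsamples}\label{sec:setting}

Write $K_x=K(\cdot,x)$, and let $\ip\cdot\cdot$ and $\norm\cdot$ refer
to $\HK$. Let $J_K\colon\HK\to L_2(X,\rho_X)$ be the inclusion, and put
$C=J_K^*J_K$ and $T=J_KJ_K^*$. Given parameters $\lambda_n>0$, the KRR
estimator $u_n$ is the minimizer over $\HK$ of
\[
 F_n(w)=\sum_{i=1}^n(y_i-w(x_i))^2+n\lambda_n\norm w^2 .
\]
Its population counterpart is $f^\lambda=(C+\lambda)^{-1}J_K^*f_\rho$.

\subsection{Subsampling schedules}

A \emph{schedule} is a sequence of index sets
$\nu_n\subset\{1,\dots,n\}$. It may be random, but it is independent
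of the data. The Nystr\"om estimator $f_n$ is the minimizer of $F_n$
over
\[
 V_n=\operatorname{span}\{K_{x_i}:i\in\nu_n\}.
\]
A direct solver computes it at cost $\bigo(n|\nu_n|^2)$, see
\cite{Rudi}.

We consider blocks of sample sizes $N\le n<2N$. A schedule has
\emph{at most $R$ renewals} in a block if the block can be divided into
at most $R$ intervals on each of which $\nu_n$ is constant. It is
\emph{nested} if $\nu_n\subset\nu_{n+1}$, as in the incremental
algorithm of \cite{Rudi}. It makes a \emph{fresh draw} at time $n$ if
$\nu_n$ is uniformly distributed among the subsets of a given size,
independently of the earlier sets.

\subsection{Assumptions}

The first three assumptions are in force throughout.

\begin{ass}[kernel]
$X$ is a separable metric space, and $K$ is a continuous positive
semidefinite kernel with $\sup_xK(x,x)=\kappa<\infty$.
\end{ass}

For $\tau>0$ and $w\in\HK$ we use the dual pair of norms
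\[
 \norm w_\tau^2=\ip{(C+\tau)w}{w}=\norm w_\rho^2+\tau\norm w^2,
 \qquad \norm w_{-\tau}^2=\ip{(C+\tau)^{-1}w}{w}.
\]
The effective dimension $\Ncl$ and its uniform version $\Ncl_\infty$
are defined by
\[
 \Ncl_x(\tau)=\norm{K_x}_{-\tau}^2,\qquad
 \Ncl(\tau)=\int\Ncl_x(\tau)\,d\rho_X(x),\qquad
 \Ncl_\infty(\tau)=\sup_x\Ncl_x(\tau)\le\frac\kappa\tau .
\]

\begin{ass}[moments]
$f_\rho\in L_2(X,\rho_X)$ and $\E((y-f_\rho(x))^2\mid x)\le\sigma^2$.
\end{ass}

\begin{ass}[parameters]\label{ass:par}
The sequence $\lambda_n$ is deterministic and nonincreasing, and
$n\lambda_n$ is nondecreasing.
\end{ass}

In particular $\lambda_N/2\le\lambda_n\le\lambda_N$ for
$N\le n\le2N$. The last assumption is used only where it is mentioned.

\begin{ass}[source condition]\label{ass:source}
$f_\rho=\varphi(T)v$ with $\norm v_\rho\le1$, where $\varphi$ is
continuous and increasing, and $\varphi(0)=0$.
\end{ass}

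The letter $c$ denotes positive constants that may change from line to
line.

\section{Main results}\label{sec:results}

\subsection{Maximal inequalities}

Fix $N\ge2$, put $\lambda=\lambda_N$, and suppose that
$\lambda\le\norm C$. We require that, for some $\mu\in(0,\lambda]$ and
a sufficiently large absolute constant $c_0$,
\begin{equation}\label{eq:size}
 |\nu_n|\ge c_0\,\Ncl_\infty(\mu)\log\frac{\kappa N}{\mu},
 \qquad N\le n<2N .
\end{equation}
The value $\mu=\lambda$ gives the customary subsample size of
\cite{LMP,Rudi}. Smaller values describe oversampling. Put
\[
 E(\tau)=\norm{\lambda f^\lambda}_{-\tau}^2
 +\frac1N\,\E\big[(y-f^\lambda(x))^2\Ncl_x(\tau)\big].
\]
This is at most the usual sum of squared bias and variance. Indeed,
under \eqref{eq:size} we have, by Section~\ref{sec:reg},
\begin{equation}\label{eq:E}
 E(\tau)\le2\norm{f_\rho-f^\lambda}_\rho^2+\sigma^2\frac{\Ncl(\tau)}N,
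 \qquad\tau\ge\mu .
\end{equation}
Section~\ref{sec:prob} defines an event $\Omega$ of probability at
least $1-2/N$. We estimate
\[
 \Mcl_N=\E\Big[1_\Omega\int_X\max_{N\le n<2N}
 |f_n(x)-f^\lambda(x)|^2\,d\rho_X(x)\Big].
\]

\begin{theorem}\label{th:max}
If \eqref{eq:size} holds and there are at most $R$ renewals in the
block, then
\[
 \Mcl_N\le c\,E(\lambda)
 +c\Big(\frac\mu\lambda\Big)^2\min\{R,\Ncl(\mu)\}\,E(\mu)
\]
with an absolute constant $c$. With $u_n$ in place of $f_n$, the bound
holds without the second term.
\end{theorem}

So the maximum over $N$ sample sizes costs only a constant factor as
long as the subsample is left alone. A nested schedule may change its
subsample more than $\Ncl(\lambda)$ times in a block, but these changes
cost much less than general renewals.

\begin{theorem}\label{th:nested}
If \eqref{eq:size} holds with $\mu=\lambda$ and the schedule is nested,
then $\Mcl_N\le c\,E(\lambda)\log^2N$ with an absolute constant $c$.
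\end{theorem}

\subsection{Parameter choice and almost everywhere convergence}

For the rest of Section~\ref{sec:results} we assume that
$\Ncl(\lambda)\asymp\lambda^{-s}$ as $\lambda\to0$, with $0<s<1$. We use
the smoothness-independent parameter of \cite{LMP}, given by
\begin{equation}\label{eq:lambda0}
 \Ncl(\lambda_n)=n\lambda_n,\qquad\text{so that}\qquad
 \lambda_n\asymp n^{-1/(1+s)} .
\end{equation}
It obeys Assumption~\ref{ass:par}, because $\Ncl$ is decreasing. Blocks
now begin at $N=2^k$, and conditions on the schedule are needed for
large $k$ only. ``Almost everywhere'' stands for ``with probability
one, at $\rho_X$-almost every $x$''.

\begin{cor}\label{cor:ae}
Let \eqref{eq:size} hold with $\mu=\lambda_N$ in each block, and let
$0<r<1/2$. The following statements hold almost everywhere, where
$\varphi$ refers to Assumption~\ref{ass:source}.
\begin{enumerate}
\item[(a)] Let the number of renewals per block be bounded. Then
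$f_n(x)-u_n(x)\to0$ without any source condition. If
$\varphi(t)=\bigo(1/\log\log(1/t))$, then $f_n(x)\to f_\rho(x)$. If
$\varphi(t)=t^r$, then $f_n(x)-f_\rho(x)=o(\lambda_n^r)$.
\item[(b)] Let the schedule be nested. If
$\varphi(t)=\bigo(1/\log(1/t))$, then $f_n(x)\to f_\rho(x)$. If
$\varphi(t)=t^r$, then $f_n(x)-f_\rho(x)=o(\lambda_n^r\log n)$.
\item[(c)] Let the schedule be arbitrary. If $\varphi(t)=t^r$, then
$f_n(x)-f_\rho(x)=o(\lambda_n^{r-s/2})$.
\end{enumerate}
\end{cor}

\begin{remark}
The rate in (a) is the mean square rate of \cite{LMP}. No embedding
condition is needed, $f_\rho$ may be unbounded, and $\varphi$ need not
be operator concave. The iterated logarithm in (a) comes from the
deterministic problem $f^\lambda\to f_\rho$, where it is classical. It
is the Kaczmarz--Menshov condition for the summability of orthogonal
series \cite{Alexits}; see \cite{CDY} for related results on spectral
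sums. What is new is the passage from $f^\lambda$ to the estimators.
\end{remark}

\subsection{The exact trade-off}

We now take subsamples of size about $n^\alpha$ and renew them about
$N^\beta$ times per block. Let
\[
 0<r<\tfrac12,\qquad\frac s{1+s}\le\alpha<1,\qquad0\le\beta\le1,
\]
and put
\[
 \Xi=\frac\alpha s-\frac{1-r}{1+s}-\frac{\min\{\alpha,\beta\}}2,
 \qquad \xi_0=\frac{1-s}{2(1+s)} .
\]
Let $\mathcal P(r,s)$ be the class of pairs $(K,\rho)$ such that
$\Ncl(\lambda)\asymp\Ncl_\infty(\lambda)\asymp\lambda^{-s}$ and
Assumption~\ref{ass:source} holds with $\varphi(t)=t^r$. In the mean
square theory, $\Ncl\asymp\Ncl_\infty$ is the most favorable case for
uniform subsampling.

\begin{theorem}\label{th:phase}
Let $0\le\xi\le r/(1+s)$ and $\xi<\xi_0$.
\begin{enumerate}
\item[(a)] Let $\xi\le\Xi$ and $(K,\rho)\in\mathcal P(r,s)$. Suppose
that $|\nu_n|\ge c_1n^\alpha\log n$, with $c_1=c_1(K,\rho)$ large
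enough, and that there are $\bigo(N^\beta)$ renewals per block. Then
\[
 f_n(x)-f_\rho(x)=o(n^{-\xi})\qquad\text{almost everywhere.}
\]
\item[(b)] Let $\xi>\Xi$. There is a pair $(K,\rho)\in\mathcal P(r,s)$,
with compact $X$, continuous $f_\rho$ and $y=f_\rho(x)$, that has the
following property. Suppose that the subsample sizes are deterministic,
$|\nu_n|=n^{\alpha+o(1)}$, and that fresh draws are made at $cN^\beta$
or more prescribed times in each block. Then, with probability one,
\[
 \limsup_{n\to\infty}\,n^\xi\,|f_n(x)-f_\rho(x)|=\infty
\]
on a set of $\rho_X$-measure at least $1/4$.
\end{enumerate}
\end{theorem}

With $\xi=0$ we see that convergence is guaranteed on $\mathcal P(r,s)$
if and only if $\Xi\ge0$. The boundary case is included.

\subsection{Efficiency of subsampling}

Let $r<s/2$, so that Corollary~\ref{cor:ae}(c) does not give
convergence. The customary size $\alpha=s/(1+s)$ then guarantees
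\eqref{eq:ae} exactly when $\beta\le2r/(1+s)$. In other words, the
number of renewals per block may be as large as the reciprocal of the
squared error bound $\lambda_N^{2r}$. If a fresh draw is made for every
$n$, then \eqref{eq:ae} is guaranteed exactly when
\begin{equation}\label{eq:alpha}
 \alpha\ge\frac{2s(1-r)}{(2-s)(1+s)} .
\end{equation}

\begin{xmpl}
Let $s=1/2$ and $r=1/8$. Subsamples of order $n^{1/3}\log n$ suffice in
the mean square. They also suffice for \eqref{eq:ae} if they are nested,
or renewed $\bigo(N^{1/6})$ times per block. With a fresh draw at each
step, the exponent $1/3$ must be raised to $7/18$.
\end{xmpl}

On $\mathcal P(r,s)$ the customary size always makes the cost
$n|\nu_n|^2$ subquadratic, in agreement with \cite{LMP}. By
Corollary~\ref{cor:ae}, the schedules (a) and (b) give \eqref{eq:ae} at
that cost. In contrast, the right-hand side of \eqref{eq:alpha} exceeds
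$1/2$ if $s>(\sqrt{17}-3)/2\approx0.56$ and $r$ is small. In this range,
fresh draws at every step can guarantee \eqref{eq:ae} only with sizes
for which $n|\nu_n|^2$ is more than quadratic.

\begin{remark}
The kernel in Theorem~\ref{th:phase}(b) is constructed for the purpose.
It shows what the standard assumptions can guarantee, and we make no
claim of divergence for Gaussian or Mat\'ern kernels. We do not know
whether the logarithm in Theorem~\ref{th:nested} is needed.
\end{remark}

\section{Proofs}\label{sec:proofs}

In Sections~\ref{sec:reg}--\ref{sec:nested} we fix a block, assume
\eqref{eq:size}, and write $\lambda=\lambda_N$ and $g=f^\lambda$. All
time indices lie in the block. We condition on the schedule, so that it
is deterministic, and we write $\E_n$ for the expectation given the
first $n$ observations.

\subsection{Facts from regularization}\label{sec:reg}

For $w\in\HK$ and every real random variable $\eta$ we have
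\begin{equation}\label{eq:basic}
\begin{gathered}
 w(x)^2\le\Ncl_x(\tau)\norm w_\tau^2,\qquad
 \norm{\E[\eta K_x]}_{-\tau}^2\le\E\eta^2,\\
 \norm{Cw}_{-\tau}\le\norm w_\tau,\qquad
 \norm{\tau w}_{-\tau}\le\norm w_\tau .
\end{gathered}
\end{equation}
The first two bounds follow from the Cauchy--Schwarz inequality and
duality, and the last two from spectral calculus. The functional
$\E(y-w(x))^2+\lambda\norm w^2$ is minimized by $g$, and exceeds its
minimum by $\norm{w-g}_\lambda^2$. The normal equation reads
\begin{equation}\label{eq:normal}
 \lambda g=\E[(y-g(x))K_x]=\E[(f_\rho(x)-g(x))K_x].
\end{equation}
Hence $\norm{\lambda g}_{-\tau}\le\norm{f_\rho-g}_\rho$. Since
\eqref{eq:size} implies $\Ncl_\infty(\tau)\le N$ for $\tau\ge\mu$, this
proves \eqref{eq:E}.

\subsection{Probabilistic bounds}\label{sec:prob}

For a finite index set $\nu$ let
$C_\nu=|\nu|^{-1}\sum_{i\in\nu}K_{x_i}\otimes K_{x_i}$, and let
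$C_n=C_{\{1,\dots,n\}}$. We use the operator Bernstein inequality
\cite[Prop.~8]{Rudi} in the following form. If $0<\tau\le\norm C$ and
$0<\delta<1$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:bern}
 \norm{(C+\tau)^{-1/2}(C-C_\nu)(C+\tau)^{-1/2}}\le c(\sqrt\omega+\omega),
 \qquad
 \omega=\frac{\Ncl_\infty(\tau)}{|\nu|}\log\frac{8\kappa}{\tau\delta},
\end{equation}
where $c$ is absolute. Let $\Omega_n$ be the event that
\begin{equation}\label{eq:equiv}
 \tfrac12(C+\tau)\le C_\nu+\tau\le\tfrac32(C+\tau)
 \qquad\text{for }\nu=\nu_n\text{ and }\nu=\{1,\dots,n\}
\end{equation}
holds with $\tau=\mu$, and hence with every $\tau\ge\mu$. Let
$\Omega=\bigcap_n\Omega_n$, and let $\chi_n$ be the indicator of
$\Omega_N\cap\dots\cap\Omega_n$. By \eqref{eq:size} and
\eqref{eq:bern} with $\delta=N^{-2}$, the probability of $\Omega$ is at
least $1-2/N$.

The quadratic part of $F_n$ is given by the operator
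$A_n=n(C_n+\lambda_n)$. By Assumption~\ref{ass:par},
\begin{equation}\label{eq:An}
 A_{n+1}=A_n+\delta_n+K_{x_{n+1}}\otimes K_{x_{n+1}},
 \qquad\delta_n=(n+1)\lambda_{n+1}-n\lambda_n\in[0,\lambda].
\end{equation}
Consequently,
\begin{equation}\label{eq:lower}
 A_n\ge A_N\ge\tfrac N2(C+\lambda)\qquad\text{on }\Omega_N .
\end{equation}

By \eqref{eq:normal}, the vectors
$\zeta_i=(y_i-g(x_i))K_{x_i}-\lambda g$ are independent and centered.
Put $\bar\zeta_n=n^{-1}\sum_{i\le n}\zeta_i$ and
$Z_\tau=\norm{\lambda g}_{-\tau}+\max_n\norm{\bar\zeta_n}_{-\tau}$.
Doob's inequality gives
\begin{equation}\label{eq:Z}
 \E Z_\tau^2\le16E(\tau).
\end{equation}
The normal equation for $u_n$ gives
$(C_n+\lambda_n)(u_n-g)=\bar\zeta_n+(\lambda-\lambda_n)g$, so that
\begin{equation}\label{eq:res}
 \norm{(C_n+\lambda_n)(u_n-g)}_{-\tau}\le Z_\tau .
\end{equation}

\subsection{Proof of Theorem~\ref{th:max}}

We first compare $f_n$ with $u_n$. The argument is of Aubin--Nitsche
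type, as in the theory of Galerkin methods \cite{Ciarlet}.

\begin{lemma}\label{lem:compare}
On $\Omega_n$ we have
\[
 \norm{u_n-g}_\lambda+\norm{f_n-g}_\lambda\le cZ_\lambda,
 \qquad\norm{u_n-f_n}_\mu\le c\,\frac\mu\lambda\,Z_\mu .
\]
\end{lemma}

\begin{proof}
Let $\tau\in\{\mu,\lambda\}$ and $B=C_n+\lambda_n$. The operator $B$
commutes with $C_n+\tau$, and $B\ge\lambda/2$. By \eqref{eq:equiv},
$B^{-1}$ therefore has norm at most $c/\lambda$ with respect to each of
$\norm\cdot_\tau$ and $\norm\cdot_{-\tau}$. Also
$B\ge(C+\lambda)/4$. So \eqref{eq:res} yields
\begin{equation}\label{eq:u}
 \norm{u_n-g}_\lambda\le4Z_\lambda,\qquad
 \lambda\norm{u_n}_{-\tau}\le cZ_\tau .
\end{equation}
Let $Q$ be the orthogonal projection of $\HK$ onto $V_n^\perp$. Since
$C_{\nu_n}Q=0$, we get from \eqref{eq:equiv}, and then by duality,
\begin{equation}\label{eq:Q}
 \norm{Qw}_\tau\le\sqrt{2\tau}\,\norm{Qw},\qquad
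 \norm{Qw}\le\sqrt{2\tau}\,\norm w_{-\tau}.
\end{equation}
Put $e=u_n-f_n$ and $h=Be$. The normal equations say that
$h\perp V_n$. Thus $\ip{Be}e=\ip h{Qu_n}$, and
$\ip{Bh}h\le\frac32\norm h_\lambda^2\le3\lambda\norm h^2$. It follows
that
\[
 \norm h^4=\ip{Be}h^2\le\ip{Be}e\ip{Bh}h
 \le3\lambda\norm h^3\norm{Qu_n},
\]
so $\norm h\le3\lambda\norm{Qu_n}$. Using both parts of \eqref{eq:Q}
and then \eqref{eq:u}, we obtain
\[
 \norm e_\tau\le\frac c\lambda\norm h_\tau
 \le c\sqrt\tau\,\norm{Qu_n}\le c\tau\norm{u_n}_{-\tau}
 \le c\,\frac\tau\lambda\,Z_\tau .
\]
The two values of $\tau$ give the two assertions.
\end{proof}

Next we isolate the effect of new observations. Let $\tilde f_{n+1}$
minimize $F_{n+1}$ over the old space $V_n$, and put
\[
 S_n=\sum_{i=N}^{n-1}\chi_i(\tilde f_{i+1}-f_i).
\]

\begin{lemma}\label{lem:mart}
We have $\E\int\max_nS_n^2\,d\rho_X\le cE(\lambda)$. The same bound
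holds for $\E\,1_\Omega\int\max_n(u_n-u_N)^2\,d\rho_X$.
\end{lemma}

\begin{proof}
Work on the event $\chi_n=1$. Write $(x,y)=(x_{n+1},y_{n+1})$ and
$\varepsilon=y-f_n(x)$. Let $P$ be the orthogonal projection onto
$V_n$. For $A\ge A_n$ let $G(A)=(PA|_{V_n})^{-1}P$. If $v=G(A)w$, then
$\ip{Av}v=\ip wv$. Hence \eqref{eq:lower} gives
\begin{equation}\label{eq:G}
 \norm{G(A)w}_\lambda\le\tfrac2N\norm w_{-\lambda}.
\end{equation}
The operator $G=G(A_n+\delta_n)$ depends only on the first $n$
observations. Put $h=\ip{GK_x}{K_x}$, so that
$0\le h\le2\Ncl_x(\lambda)/N$. The normal equations, \eqref{eq:An} and
the Sherman--Morrison formula give the recursive least squares update
\[
 \tilde f_{n+1}-f_n=U_n-G(A_{n+1})\delta_nf_n,
 \qquad U_n=\frac\varepsilon{1+h}\,GK_x .
\]
Let $D_n=\norm{f_n-g}_\lambda+E(\lambda)^{1/2}$. From
\eqref{eq:basic}, \eqref{eq:normal} and $\Ncl_\infty(\lambda)\le N$ we
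get
\begin{gather*}
 \norm{\delta_nf_n}_{-\lambda}\le D_n,\qquad
 \norm{\E_n[\varepsilon K_x]}_{-\lambda}
 =\norm{\lambda g+C(g-f_n)}_{-\lambda}\le D_n,\\
 \E_n[\varepsilon^2\Ncl_x(\lambda)]\le2ND_n^2,\qquad
 \Big\|\E_n\Big[\frac{h\varepsilon}{1+h}K_x\Big]\Big\|_{-\lambda}^2
 \le\E_n[h\varepsilon^2]\le4D_n^2 .
\end{gather*}
Since $\varepsilon/(1+h)=\varepsilon-h\varepsilon/(1+h)$, these bounds
and \eqref{eq:G} show that
\[
 \E_n\norm{U_n}_\lambda^2\le\frac{8D_n^2}N,\qquad
 \norm{\E_nU_n}_\lambda+\norm{G(A_{n+1})\delta_nf_n}_\lambda
 \le\frac{8D_n}N .
\]
Moreover, $\E\chi_nD_n^2\le cE(\lambda)$ by Lemma~\ref{lem:compare} and
\eqref{eq:Z}. Therefore $S_{n+1}-S_n=\Delta_n+\Delta_n'$, where the
$\Delta_n=\chi_n(U_n-\E_nU_n)$ are martingale differences and
\[
 \E\norm{\Delta_n}_\rho^2\le cE(\lambda)/N,\qquad
 \E\norm{\Delta_n'}_\rho^2\le cE(\lambda)/N^2 .
\]
Apply Doob's inequality to the partial sums of the $\Delta_n$ at each
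point of $X$, and integrate. Bound the partial sums of the $\Delta_n'$
by $\sum_n|\Delta_n'|$, and use Minkowski's inequality. This proves the
first assertion. The same proof with $\HK$ and $u_n$ in place of $V_n$
and $f_n$ gives the second.
\end{proof}

The assertion of Theorem~\ref{th:max} about $u_n$ follows from the two
lemmas and \eqref{eq:Z}. Now let $l$ run through the left endpoints of
the at most $R$ intervals on which $\nu_n$ is constant. On $\Omega$ we
have $f_n=f_l+S_n-S_l$ throughout the interval that begins at $l$.
Hence, at every point of $X$,
\[
 \max_n|f_n-g|\le\max_n|u_n-g|+2\max_n|S_n|+\max_l|f_l-u_l| .
\]
Only the last term remains to be estimated. We may bound the maximum of
the squares by their sum, or use the first inequality of
\eqref{eq:basic}. Together these give
\[
 \int\max_l|f_l-u_l|^2\,d\rho_X
 \le\min\{R,\Ncl(\mu)\}\,\max_l\norm{f_l-u_l}_\mu^2 .
\]
Lemma~\ref{lem:compare} and \eqref{eq:Z} complete the proof. \qed

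\subsection{Proof of Theorem~\ref{th:nested}}\label{sec:nested}

Put $w_i=\chi_i(f_{i+1}-\tilde f_{i+1})$ and
$W_n=\sum_{i=N}^{n-1}w_i$. On $\Omega$ we have $f_n=f_N+S_n+W_n$. By
the two lemmas it suffices to treat $W_n$. Let
$\omega_i=N^{-1}\E\ip{A_{i+1}w_i}{w_i}$.

The spaces are nested. So $W_n\in V_n$, and the normal equations give
$A_{n+1}w_n\perp V_n$. For $l\le n$ put
$Y_n=N^{-1}\E\ip{A_n(W_n-W_l)}{W_n-W_l}$. Outside $\Omega_N$ all $W_n$
vanish. On $\Omega_N$ we have $\E_nA_{n+1}\le(1+2/N)A_n$ by
\eqref{eq:An} and \eqref{eq:lower}. Thus
$Y_{n+1}\le(1+2/N)Y_n+\omega_n$, and so
\[
 \E\norm{W_n-W_l}_\rho^2\le2Y_n\le c\sum_{i=l}^{n-1}\omega_i .
\]
We now use the bisection argument of Rademacher and Menshov. Each $W_n$
is a sum of increments over dyadic subintervals of the block, with at
most one subinterval of each of the $\bigo(\log N)$ lengths. The
subintervals of a given length are disjoint. The Cauchy--Schwarz
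inequality therefore gives
\[
 \E\int\max_nW_n^2\,d\rho_X\le c\log^2N\sum_i\omega_i .
\]

It remains to show that $\sum_i\omega_i\le cE(\lambda)$. Let
$L_i=F_i(f_i)-F_i(g)$. If $\chi_i=1$, then
\[
 \ip{A_{i+1}w_i}{w_i}=F_{i+1}(\tilde f_{i+1})-F_{i+1}(f_{i+1})
 \le F_{i+1}(f_i)-F_{i+1}(f_{i+1})=L_i-L_{i+1}+\eta_i,
\]
where, with $(x,y)=(x_{i+1},y_{i+1})$,
\[
 \eta_i=(y-f_i(x))^2-(y-g(x))^2+\delta_i(\norm{f_i}^2-\norm g^2).
\]
On the same event, Lemma~\ref{lem:compare} gives
\begin{align*}
 \E_i\eta_i&=\norm{f_i-g}_\lambda^2
   +(\lambda-\delta_i)(\norm g^2-\norm{f_i}^2)\\
 &\le\norm{f_i-g}_\lambda^2
   +2\norm{\lambda g}_{-\lambda}\norm{f_i-g}_\lambda\le cZ_\lambda^2 .
\end{align*}
Since $\chi_i$ is nonincreasing, the sum $\sum_i\chi_i(L_i-L_{i+1})$
equals $\chi_N(L_N-L_n)$ for some random $n$. On $\Omega_N$ we have
\begin{align*}
 L_N&\le F_N(f_N)-F_N(u_N)=\ip{A_N(f_N-u_N)}{f_N-u_N}\le cNZ_\lambda^2,\\
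 -L_n&\le F_n(g)-F_n(u_n)=\ip{A_n(u_n-g)}{u_n-g}\le cNZ_\lambda^2 .
\end{align*}
The first line uses Lemma~\ref{lem:compare}, and the second uses
\eqref{eq:lower} and \eqref{eq:res}. Summing over $i$ and applying
\eqref{eq:Z} finishes the proof. \qed

\subsection{Proofs of Corollary~\ref{cor:ae} and
Theorem~\ref{th:phase}(a)}

Sums over $N$ run through the large powers of two. By the
Borel--Cantelli lemma, $\Omega$ occurs in all but finitely many blocks.
So, for any weights $a_N$, Tonelli's theorem gives
\begin{equation}\label{eq:BC}
 \sum_Na_N^2\Mcl_N<\infty\ \Longrightarrow\
 a_N\max_{N\le n<2N}|f_n-f^{\lambda_N}|\to0\quad\text{almost everywhere.}
\end{equation}

Let $\varphi(t)=t^r$. As $\lambda_N\asymp N^{-1/(1+s)}$,
\begin{equation}\label{eq:square}
 \sum_N\lambda_N^{-2r}\norm{f_\rho-f^{\lambda_N}}_\rho^2
 \le\sup_{t>0}\sum_N\min\{(t/\lambda_N)^{2r},(\lambda_N/t)^{2-2r}\}
 <\infty .
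\end{equation}
Hence $f^{\lambda_N}-f_\rho=o(\lambda_N^r)$ almost everywhere. By
\eqref{eq:E} and \eqref{eq:lambda0} we also have
$\sum_N\lambda_N^{-2r}E(\lambda_N)<\infty$. The three rates in the
corollary follow from \eqref{eq:BC} and Theorems~\ref{th:max}
and~\ref{th:nested}.

For Theorem~\ref{th:phase}(a) take $\mu=cN^{-\alpha/s}$, with $c$ so
small that $\mu\le\lambda=\lambda_N$. Then \eqref{eq:size} holds if
$c_1$ is large. The function $\tau\Ncl(\tau)$ is increasing, so
\[
 (\mu/\lambda)^2\Ncl(\mu)^2/N\le\Ncl(\lambda)^2/N\le cN^{-2\xi_0}.
\]
By \eqref{eq:E}, the second term in Theorem~\ref{th:max} is thus at
most
\[
 cN^{-2\Xi}\lambda^{-2r}\norm{f_\rho-f^\lambda}_\rho^2+cN^{-2\xi_0}.
\]
Now \eqref{eq:square} gives $\sum_NN^{2\xi}\Mcl_N<\infty$, which proves
the claim.

For the remaining assertions let $(t_j,v_j)$ be an orthonormal system
of eigenpairs of $T$ for its positive eigenvalues. Put
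$\hat f_j=\int f_\rho v_j\,d\rho_X$ and
\[
 \Sigma_N=\sum_{t_j>\lambda_N}\hat f_jv_j,\qquad
 d_N^2=\sum_j\min\{t_j/\lambda_N,\lambda_N/t_j\}\hat f_j^2 .
\]
Spectral calculus and $\Ncl_x(\lambda)\le\kappa/\lambda$ give
\[
 \norm{f^{\lambda_N}-\Sigma_N}_\rho\le d_N,\qquad
 E(\lambda_N)\le d_N^2+\frac{\kappa\,\E y^2}{N\lambda_N}.
\]
We always have $\sum_Nd_N^2\le c\norm{f_\rho}_\rho^2$. If
$\varphi(t)=\bigo(1/\log(1/t))$, then also
$\sum_Nd_N^2\log^2N<\infty$. By \eqref{eq:BC}, both $f_n-\Sigma_N$ and
$u_n-\Sigma_N$ tend to zero almost everywhere, in case (a) without a
source condition and in case (b) under the stated one. Finally, if
$\varphi(t)=\bigo(1/\log\log(1/t))$, then the orthogonal increments of
$\Sigma_{2^k}$ satisfy
$\sum_k\norm{\Sigma_{2^{k+1}}-\Sigma_{2^k}}_\rho^2\log^2k<\infty$. By
the Rademacher--Menshov theorem \cite{Alexits}, this implies that
$\Sigma_{2^k}$ converges almost everywhere to its $L_2$ limit, which is
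$f_\rho$. \qed

\subsection{Proof of Theorem~\ref{th:phase}(b)}

We arrange that $f^\lambda$ has a small component which a typical
subsample cannot represent. Certain rare inputs, called relays, make
this component available, but only together with a spike elsewhere. The
position of the spike depends on which relays were drawn. Repeated
draws move it across a set of positive measure.

\subsubsection*{Step 1: the construction}
Put $\beta_*=\min\{\alpha,\beta\}$. Since $\Xi<r/(1+s)$, we have
$\beta_*>0$. Fix an integer $d\ge1$ and then $\epsilon>0$ such that
\begin{equation}\label{eq:eps}
 \alpha(1+1/d)<1,\qquad(d+1)\epsilon<\beta_*,\qquad
 \Xi':=\Xi+\epsilon/s+(d+1)\epsilon/2<\xi .
\end{equation}
We shall define $K(x,x')=\ip{\Phi(x)}{\Phi(x')}$ by a feature map
$\Phi$ into a Hilbert space. All vectors named $e$ below together form
an orthonormal basis of this space.

Let $X_0=\{0,1\}^{\mathbb N}$. For a cylinder $I$, obtained by fixing
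an initial segment of the digits, let $|I|$ be its uniform measure. Let
$h_I$ be the Haar function, equal to $\pm1$ on the two halves of $I$
and to $0$ elsewhere. Put
\[
 \Phi(x)=\sum_I|I|^{(1/s-1)/2}h_I(x)\,e_I,\qquad x\in X_0 .
\]

Choose $N_1$ large and $N_{q+1}\ge\exp N_q$. For each $q\ge1$ we add a
finite set of points, called stage $q$. We drop the index $q$ and put
\[
 N=N_q,\qquad t=N^{-1/(1+s)},\qquad p=4^{-q-1}.
\]
Choose powers of two $M$ and $b$ with $M\asymp N^{\alpha+\epsilon}$ and
$b^d\asymp N^{\beta_*-(d+1)\epsilon}$, and put $\mu=M^{-1/s}$. As
$q\to\infty$,
\begin{equation}\label{eq:limits}
 \mu/t\to0,\qquad N/(bM)\to\infty .
\end{equation}
Let $H_q$ be spanned by new basis vectors $e_0,e_1,\dots,e_{pM}$. Call
the $M$ cylinders with $|I|=1/M$ \emph{cells}. Divide them into $b^d$
groups of equal size, and identify the groups with the leaves of a
$b$-ary tree of depth $d$. Attach a unit vector $\phi_a$ to each node
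$a$ of the tree. For the root and for a leaf, respectively, put
\[
 \phi_a=(pM)^{-1/2}\sum_{l=1}^{pM}e_l,\qquad
 \phi_a=(M/b^d)^{-1/2}\sum_{I\in a}e_I .
\]
For any other node let $\phi_a=e_a$ be a new basis vector. Stage $q$
consists of the following points.
\begin{itemize}
\item One \emph{hub} of mass $p$, with $\Phi=\sqrt{t/p}\,e_0$.
\item For $1\le l\le pM$, a \emph{satellite} of mass $1/M$, with
$\Phi=\sqrt{t/p}\,e_0+\sqrt{\mu M}\,e_l$.
\item For each edge from a node $a$ to a child $a'$, two \emph{relays},
each of mass $1/(2bM)$, with $\Phi=\sqrt{\mu M}\,(\phi_a\pm\phi_{a'})$.
\end{itemize}
Hubs and satellites have total mass $1/6$, and the relays of stage $q$
have mass at most $cN_q^{-\epsilon}$. The remaining mass, at least
$1/2$, is spread uniformly over $X_0$. Let $f_\rho=t^r$ on the hub and
the satellites of each stage, and $f_\rho=0$ elsewhere. Finally add one
point, with $\Phi=0$ and mass zero, to which the stages converge. Then
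$X$ is compact and metrizable, and $K$ and $f_\rho$ are continuous.

\subsubsection*{Step 2: the assumptions hold}
Write $w(x)=\ip w{\Phi(x)}$. Integration over $X_0$ gives
\begin{equation}\label{eq:haar}
 \sum_I|I|^{1/s}\ip w{e_I}^2\le2\norm w_\rho^2 .
\end{equation}
The hub gives $t\ip w{e_0}^2\le\norm w_\rho^2$. Furthermore,
$\mu\ip wv^2\le2\norm w_\rho^2$ if $v=e_l$ with $l\ge1$, or if
$v=\phi_a$. For $e_l$, subtract the value of $w$ at the hub from its
value at the satellite. For a leaf use \eqref{eq:haar}. For any other
node, integrate over the relays of its outgoing edges. In particular
the function determines $w$, and the feature space can be identified
with $\HK$.

Apart from $\sqrt{t/p}\,e_0$, every summand of $\Phi(x)$ thus has the
form $z^{(1/s-1)/2}v$. Here $z$ is a power of $1/2$, and $v$ is a unit
vector with $z^{1/s}\ip wv^2\le2\norm w_\rho^2$ for all $w$. By
duality,
\[
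 \norm{z^{(1/s-1)/2}v}_{-\lambda}^2
 \le\min\Big\{\frac2z,\frac{z^{1/s-1}}\lambda\Big\},\qquad
 \norm{\sqrt{t/p}\,e_0}_{-\lambda}^2
 \le\frac{\min\{1,t/\lambda\}}p\le\lambda^{-s},
\]
where we used $t^s\le p$. For a given $x$, each $z$ occurs at most
twice. Summing the square roots gives
$\Ncl_\infty(\lambda)\le c\lambda^{-s}$. By \eqref{eq:haar} and the
min-max principle, $C$ has at least $c\lambda^{-s}$ eigenvalues above a
small $\lambda$. So $\Ncl(\lambda)\ge c\lambda^{-s}$.

The part of $f_\rho$ on stage $q$ is the function
$f^{(q)}=t^r\sqrt{p/t}\,e_0$. By the interpolation inequality,
\[
 \norm{T^{-r}f^{(q)}}_\rho
 \le\norm{f^{(q)}}^{2r}\norm{f^{(q)}}_\rho^{1-2r}\le\sqrt{2p}.
\]
These numbers sum to less than $1$. Hence $(K,\rho)\in\mathcal P(r,s)$.

The two signs of the relays cancel the mixed terms in $C$. So $C$
leaves each $H_q$ invariant, and $\phi_a$ is an eigenvector of $C$ if
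$a$ is neither the root nor a leaf. In particular
$f^\lambda\in\bigoplus_qH_q$.

\subsubsection*{Step 3: every cell is reached}
Let $q$ be large, and let $k$ be the largest integer with
$\lambda_{2^{k+1}}\ge6t$. Then $2^k\asymp N$, and
$6t\le\lambda_n\le24t$ in the block $2^k\le n<2^{k+1}$. Fix a cell $I$,
and consider the path from the root to the group of $I$. Call a
subsample \emph{complete} if it contains a relay for each of the $d$
edges of this path. Call it \emph{good} if, after one such relay per
edge has been removed, the remaining points satisfy the following
conditions.
\begin{enumerate}
\item[(i)] They include no point of $I$, no relay of an edge leaving a
node of the path, and no relay of a later stage.
\item[(ii)] They include the hub of stage $q$ and all points of the
earlier stages.
\item[(iii)] They include at most half of the satellites of stage $q$.
\end{enumerate}
We claim that the block contains a good subsample with probability
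$1-o(1)$, uniformly in $I$.

Select $R_0=\lceil N^{\beta_*-\epsilon/2}\rceil$ of the fresh draws in
the block. Their sizes are $m=N^{\alpha+o(1)}$, so that
\begin{equation}\label{eq:hits}
 R_0\,(m/(bM))^d=N^{\epsilon/2+o(1)} .
\end{equation}
By \eqref{eq:limits} and Chebyshev's inequality, with probability
$1-o(1)$ each edge of the path is represented at least $2^k/(2bM)$
times among the first $2^k$ inputs. Condition on such data. Reveal a
fresh draw one index at a time, in $d$ segments of length
$\lfloor m/d\rfloor$. As long as the $j$th edge has not appeared, each
index in the $j$th segment supplies it with conditional probability at
least $1/(4bM)$. Since $m/(bM)\to0$, the draw is complete with
probability at least $c(m/(bM))^d$. The draws are independent given the
data. By \eqref{eq:hits}, one of them is complete with probability
$1-o(1)$.

Without conditioning on the data, the points of one subsample are
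independent with distribution $\rho_X$. The probability that $m-d$ such
points violate (i)--(iii) is at most $N^{-\epsilon+o(1)}$. Indeed, the
set in (i) has mass at most $(d+2)/M$. Condition (ii) concerns
$N^{o(1)}$ points, each of mass $N^{-o(1)}$. Condition (iii) fails with
probability at most $2m/M$, by Markov's inequality. A union bound over
the positions of the $d$ relays shows that a draw is complete but not
good with probability at most $(m/(bM))^dN^{-\epsilon+o(1)}$. By
\eqref{eq:hits}, this happens for one of the $R_0$ draws with
probability $o(1)$. The claim follows.

\subsubsection*{Step 4: a good subsample produces a spike}
Let the subsample at time $n$ be good, and write $\lambda=\lambda_n$.
In this step, projections refer to the inner product
$\ip\cdot\cdot_\lambda$ of the norm $\norm\cdot_\lambda$. Let $V^-$ be
the span of the features of the remaining points. Let $g_n$ and $g^-$
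be the projections of $f^\lambda$ onto $V_n$ and $V^-$. Denote the
vectors along the path by $\phi_0,\dots,\phi_d$.

For $q'<q$ we have $H_{q'}\subset V^-$, by (ii). For $q'\ge q$, each
generator of $V^-$ lies in $H_{q'}$ or is orthogonal to it, by (i).
Consequently $f^\lambda-g^-\in\bigoplus_{q'\ge q}H_{q'}$, and
\begin{equation}\label{eq:orth}
 \ip{f^\lambda-g^-}{\phi_i}_\lambda=0,\qquad1\le i\le d .
\end{equation}
The $H_q$-component $w$ of $g^-$ is the projection of $f^\lambda$ onto
the span of $e_0$ and of the $e_l$ of the sampled satellites. Hence
$\lambda\norm w^2\le\norm w_\lambda^2=\ip{J_K^*f^{(q)}}w$. Since
$J_K^*f^{(q)}=t^r\sqrt p\,(2\sqrt t\,e_0+\sqrt\mu\,\phi_0)$ and
$\lambda\ge6t$, this gives $\norm w\le\frac12t^r\sqrt{p/t}$.

Let $\phi'$ be $\phi_0$ with the coordinates of the sampled satellites
set to zero. Then $\phi_0-\phi'\in V^-$ and $\ip{g^-}{\phi'}=0$, so
\[
 \ell:=\ip{f^\lambda-g^-}{\phi_0}_\lambda
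 =\int(f^{(q)}-w)\,\phi'\,d\rho_X .
\]
The function $\phi'$ is supported on two sets. The first consists of
the unsampled satellites and has mass at least $p/2$. There
$\phi'=\sqrt{\mu/p}$ and $f^{(q)}-w\ge t^r/2$. The second consists of
the relays leaving the root and has mass $1/M$. There $f^{(q)}=0$ and
$|w\phi'|\le\mu M\norm w$. By \eqref{eq:limits}, for large $q$,
\begin{equation}\label{eq:ell}
 \ell\ge\tfrac14t^r\sqrt{p\mu}-\mu\norm w\ge\tfrac15t^r\sqrt{p\mu}.
\end{equation}

Let $\psi_i$ be $\phi_i$ minus its projection onto $V^-$, and put
$\gamma_i=\norm{\psi_i}_\lambda^2$. By (i), $\psi_i=\phi_i$ for
$0<i<d$, while $\psi_0\in H_q$ and $\psi_d\perp H_q$. The $\psi_i$ are
mutually orthogonal for $\ip\cdot\cdot_\lambda$. Since
$\norm{\phi_i}_\rho^2\le2\mu$, all $\gamma_i\le2\lambda$. For $0<i<d$
we have $\gamma_i\ge\lambda$, and $\gamma_0>0$ by (iii). By (i), no
generator of $V^-$ has a coordinate $e_{I'}$ with $I'\subset I$. So
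every function in $V^-$ is constant on $I$, whereas
$\phi_d=\sqrt{\mu b^d}\,h_I$ on $I$. In particular $\gamma_d>0$.

After changing the signs of some of $\phi_1,\dots,\phi_d$, the $d$
relays on the path span the space
$\{\sum_iz_i\phi_i:\sum_iz_i=0\}$. By \eqref{eq:orth}, we get
$g_n=g^-+\sum_iz_i\psi_i$, where $z$ minimizes
$\sum_i\gamma_iz_i^2-2\ell z_0$ subject to $\sum_iz_i=0$. A Lagrange
multiplier gives
\[
 |z_d|=\frac\ell{\gamma_0\gamma_d\sum_i\gamma_i^{-1}}
 \ge\frac\ell{4d\lambda}.
\]
On $I$, the function $g_n$ is a constant plus
$\pm z_d\sqrt{\mu b^d}\,h_I$. By \eqref{eq:ell}, on one half of $I$ we
therefore have
\begin{equation}\label{eq:spike}
 |g_n|\ge c\,t^{r-1}\mu\sqrt{p\,b^d}\ge c\,2^{-q}N^{-\Xi'} .
\end{equation}

\subsubsection*{Step 5: passage to the estimator}
For any $n$ in the block, let $g_n$ be the projection of
$f^{\lambda_n}$ onto $V_n$ as in Step~4. Then
$\norm{g_n}_{\lambda_n}\le\norm{f_\rho}_\rho$. For $w\in V_n$ the two
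normal equations give
\[
 \ip{(C_n+\lambda_n)(f_n-g_n)}w
 =\Big\langle\frac1n\sum_{i\le n}y_iK_{x_i}-J_K^*f_\rho
 +(C-C_n)g_n,\ w\Big\rangle .
\]
Take $w=f_n-g_n$. Apply Doob's inequality to the centered sum in the
norm $\norm\cdot_{-t}$, and apply \eqref{eq:bern} with $\tau=\lambda_n$
and $\delta=N^{-2}$. With probability $1-o(1)$ we obtain
$\norm{f_n-g_n}_{\lambda_n}^2\le c\,\Ncl_\infty(t)N^{-1}\log N$
throughout the block. By \eqref{eq:basic},
\begin{equation}\label{eq:sup}
 \max_n\sup_x|f_n(x)-g_n(x)|\le cN^{-\xi_0}\sqrt{\log N}.
\end{equation}

Let $\mathcal U_q$ be the set of $x\in X_0$ such that
$n^\xi|f_n(x)|\ge q$ for some $n$ in the block. By Step~3, the
proportion of cells that have a good subsample tends to $1$ in
probability. We have $\Xi'<\xi<\xi_0$ and $2^q=N^{o(1)}$. So
\eqref{eq:spike} and \eqref{eq:sup} show that, with probability
$1-o(1)$, the set $\mathcal U_q$ contains one half of each such cell.
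Passing to an almost surely convergent subsequence, we find that with
probability one
\[
 \rho_X\Big(\limsup_q\mathcal U_q\Big)
 \ge\limsup_q\rho_X(\mathcal U_q)\ge\tfrac12\rho_X(X_0)\ge\tfrac14 .
\]
Since $f_\rho=0$ on $X_0$, the theorem is proved. \qed

\end{document}
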